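# A max–min estimator on anisotropic Hölder spaces: a short proof for the partially adaptive case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a function of $d\ge 2$ variables at an interior point, in Gaussian white noise. The function lies in an unknown anisotropic Hölder space. Upper bounds on its smoothness indices and on its Lipschitz constant are known. So is its effective smoothness $\gamma$, which is smaller than the largest value these bounds allow. Klutchnikoff proved that the minimax rate is then $(\varepsilon\sqrt{\ln\ln(1/\varepsilon)})^{2\gamma/(2\gamma+1)}$. We give a short, self-contained proof of this theorem. The upper bound is attained by the max–min of an explicit matrix of kernel estimators, with no threshold and no auxiliary adaptive procedure. The lower bound uses exactly orthogonal alternatives, so it reduces to the variance of an average of independent variables.

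## 1 Introduction

### 1.1 Statistical model

Let $d\ge2$. We observe
$$X_\varepsilon(du)=f(u)\,du+\varepsilon W(du),\qquad u\in[0,1]^d,$$
where $W$ is a standard Gaussian white noise, and we want to estimate $f(t)$ for a given $t\in(0,1)^d$. We write $\|\cdot\|$ for the $L^2$ norm and $e_1,\dots,e_d$ for the canonical basis.

For $\beta\in(0,\infty)^d$, put $m_i=\lceil\beta_i\rceil-1$. The Hölder space $H(\beta,L)$ consists of the continuous functions $f:\mathbb R^d\to\mathbb R$ such that, for every $i$, the derivative $\partial_i^{m_i}f$ exists and
$$|\partial_i^{m_i}f(x+ye_i)-\partial_i^{m_i}f(x)|\le L|y|^{\beta_i-m_i},\qquad x\in\mathbb R^d,\ y\in\mathbb R. \tag{1}$$
By Taylor's formula, these functions satisfy
$$\Big|f(x+ye_i)-\sum_{m=0}^{m_i}\partial_i^mf(x)\frac{y^m}{m!}\Big|\le L|y|^{\beta_i}. \tag{2}$$
The effective smoothness $\bar\beta$ is defined by $1/\bar\beta=\sum_i1/\beta_i$.

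**Remark 1.** Some definitions of $H(\beta,L)$ require only (2). Others add to (1) the bounds $|\partial_i^mf|\le L$ for $m\le m_i$. Our proof covers these variants: the upper bound uses only (2), and the functions used for the lower bound satisfy the additional bounds.

### 1.2 Our goal

Fix $b\in(0,\infty)^d$, $L>0$ and $0<\gamma<\bar b$. Set
$$\mathcal B(\gamma)=\Big\{\beta\in\prod_{i=1}^d(0,b_i]:\ \bar\beta=\gamma\Big\},\qquad \Sigma(\gamma)=\bigcup_{\beta\in\mathcal B(\gamma)}H(\beta,L),$$
and
$$\eta_\varepsilon(\gamma)=L^{\frac1{2\gamma+1}}\Big(\varepsilon\sqrt{\ln\ln\tfrac1\varepsilon}\Big)^{\frac{2\gamma}{2\gamma+1}}.$$

Klutchnikoff [6, Theorem 1] showed that $\eta_\varepsilon(\gamma)$ is the minimax rate on $\Sigma(\gamma)$: some estimator attains it, and none improves on it. Our aim is to prove this by a simpler argument, based on a different estimator.

In [6] the Lipschitz constant ranges over an interval $[l_*,l^*]$. This gives the same set $\Sigma(\gamma)$, with $L=l^*$. The rate there also contains a constant factor depending on a kernel, which has no effect on the result.

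### 1.3 Result

**Theorem 1.** *Let $d\ge2$, $t\in(0,1)^d$, $L>0$ and $0<\gamma<\bar b$. There is an estimator $f^\gamma_\varepsilon(t)$, given by (6) below, such that for every $q>0$,*
$$\limsup_{\varepsilon\to0}\ \sup_{f\in\Sigma(\gamma)}\mathbf E_f\Big[\big(\eta_\varepsilon(\gamma)^{-1}|f^\gamma_\varepsilon(t)-f(t)|\big)^q\Big]<+\infty. \tag{U.B.}$$
*Moreover, for every $q>0$, with the infimum running over all estimators,*
$$\liminf_{\varepsilon\to0}\ \inf_{\tilde f}\ \sup_{f\in\Sigma(\gamma)}\mathbf E_f\Big[\big(\eta_\varepsilon(\gamma)^{-1}|\tilde f(t)-f(t)|\big)^q\Big]>0. \tag{L.B.}$$

The same estimator serves for all $q$, and the bounds we obtain on the two limits depend only on $b$ and $q$.

**Remark 2 (earlier proofs).** In [6], a bandwidth is chosen by comparing differences of kernel estimators with a threshold, in the manner of Kerkyacharian, Lepski and Picard [5]. If no bandwidth passes the comparisons, the procedure calls the fully adaptive estimator of a companion paper. That proof therefore needs the risk bound of the companion paper, as well as a bound on the probability of this event.

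Goldenshluger and Lepski [2] treated the upper bound as an application of a general oracle inequality. Their selection rule involves a majorant for the suprema of a Gaussian process.

For finite unions of convex sets, general procedures are due to Cai and Low [1] and to Juditsky and Nemirovski [4]. They attach an affine estimator to each pair of sets, obtained from a modulus of continuity or from a convex program. To apply them here, one would still have to reduce $\Sigma(\gamma)$ to a finite union and evaluate the resulting bounds. Our proof uses none of these results.

**Remark 3 (origin of the ideas).** Combining a matrix of estimators through maxima and minima is an idea we take from [4, Section 3.2]. The convolved kernels and the identity behind (7) come from [2, Proposition 1]. The combination $P+Q-PQ$ of two smoothing operators is the Boolean sum of approximation theory [3]. For $P=Q$ it is Tukey's "twicing" [7]. Our observation is that Boolean sums supply the matrix in closed form, after which the whole adaptation argument is the single line (9).

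The lower bound follows the classical mixture scheme used in [6]. We change the alternatives so that they are orthogonal, for the same reason as Haar functions are. This removes the estimation of cross terms, which is the longest part of that argument.

## 2 Procedure

### 2.1 Notations

Write $\eta=\eta_\varepsilon(\gamma)$, $\lambda=\sqrt{\ln\ln(1/\varepsilon)}$ and $n=\log_2(L/\eta)$. The number $n$ need not be an integer. By the definition of $\eta$,
$$\eta=L\,2^{-n}=\varepsilon\lambda\,2^{n/(2\gamma)},\qquad n\sim\frac{2\gamma}{2\gamma+1}\log_2\frac1\varepsilon\quad(\varepsilon\to0). \tag{3}$$
Throughout, $\varepsilon$ is small enough in terms of $(b,\gamma,L,t)$. In particular $n>0$ and $\lambda\ge1$. We also put $r=\lceil\max_ib_i\rceil$.

### 2.2 Collection of kernel estimators

Let $w$ be a bounded function supported in $[-1,1]$ such that
$$\int w(y)p(y)\,dy=p(0)\quad\text{for every polynomial $p$ of degree at most $r$.} \tag{4}$$
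For example, take the element that represents the form $p\mapsto p(0)$ on this subspace of $L^2[-1,1]$. For $k\in\mathbb Z^d$, set
$$K(u)=\prod_{i=1}^dw(u_i),\qquad K_k(u)=\prod_{i=1}^d2^{k_i}w(2^{k_i}u_i),\qquad A=\|K\|_1 .$$

We use the set of indexes
$$\mathcal Z=\Big\{k\in\mathbb Z^d:\ k_i\ge\lfloor n/b_i\rfloor\ \text{for all } i,\quad \sum_{i=1}^dk_i\le n/\gamma\Big\}.$$
It contains $(\lfloor n/b_i\rfloor)_i$, and $\#\mathcal Z\le(1+n/\gamma)^d$. By (3), every $k\in\mathcal Z$ satisfies
$$\|K_k\|_1=A,\qquad \varepsilon\|K_k\|\le\varepsilon\,2^{n/(2\gamma)}\|K\|=\|K\|\,\eta/\lambda. \tag{5}$$

### 2.3 Definition of our procedure

For $k,l\in\mathcal Z$, define
$$K_{k,l}=K_k+K_l-K_k*K_l,\qquad T_{k,l}=\int K_{k,l}(t-u)\,X_\varepsilon(du).$$
Since $k_i,l_i\ge\lfloor n/b_i\rfloor\to\infty$, all the functions $K_{k,l}(t-\cdot)$ are supported in $[0,1]^d$ for small $\varepsilon$. Note that $T_{k,l}=T_{l,k}$. The estimator is
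$$f^\gamma_\varepsilon(t)=\max_{k\in\mathcal Z}\ \min_{l\in\mathcal Z}\ T_{k,l}. \tag{6}$$

## 3 Proof of (U.B.)

### 3.1 Method

The entry $T_{k,l}$ has a small bias as soon as *one* of its two indexes suits $f$. The matrix therefore has a whole row and a whole column of good estimators. Its max–min lies between the smallest entry of that row and the largest entry of that column.

### 3.2 Indexes

We need the usual bound on the bias of a kernel estimator, which is proved in Appendix A.

**Lemma 1.** *If $\beta\in\mathcal B(\gamma)$, $f\in H(\beta,L)$ and $k\in\mathbb Z^d$, then $\|f-K_k*f\|_\infty\le AL\sum_i2^{-k_i\beta_i}$.*

Fix $\beta\in\mathcal B(\gamma)$ and $f\in H(\beta,L)$, and put $\kappa_i=\lfloor n/\beta_i\rfloor$. Then $\kappa\in\mathcal Z$, because $\beta_i\le b_i$ and $\sum_i1/\beta_i=1/\gamma$. Also $\kappa_i\beta_i\ge n-r$. By Lemma 1 and (3), the function $R=f-K_\kappa*f$ thus satisfies
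$$\|R\|_\infty\le d\,2^rA\,\eta .$$

### 3.3 Proof

**a) Bias.** For every $l\in\mathcal Z$,
$$f-K_{\kappa,l}*f=R-K_l*R. \tag{7}$$
Since $\mathbf E_fT_{\kappa,l}=K_{\kappa,l}*f(t)$, it follows that
$$|\mathbf E_fT_{\kappa,l}-f(t)|\le(1+A)\|R\|_\infty\le C_1\eta,\qquad C_1=d\,2^rA(1+A). \tag{8}$$

**b) Max–min.** By (6),
$$\min_{l}T_{\kappa,l}\ \le\ f^\gamma_\varepsilon(t)\ \le\ \max_{k}T_{k,\kappa}. \tag{9}$$
Put $\xi_{k,l}=T_{k,l}-\mathbf E_fT_{k,l}$. The matrix is symmetric, so (8) and (9) give
$$|f^\gamma_\varepsilon(t)-f(t)|\le\max_l|T_{\kappa,l}-f(t)|\le C_1\eta+\max_{k,l}|\xi_{k,l}|. \tag{10}$$

**c) Noise.** The variables $\xi_{k,l}$ are centred Gaussian, and their joint law does not depend on $f$. By (5) and Young's inequality $\|K_k*K_l\|\le\|K_k\|_1\|K_l\|$, their standard deviations are at most
$$\sigma=(2+A)\|K\|\,\eta/\lambda .$$
Hence $\mathbf E\exp\big(\xi_{k,l}^2/(4\sigma^2)\big)\le\sqrt2$.

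Let $\zeta=\max_{k,l}|\xi_{k,l}|/(2\sigma\lambda)$. We apply Jensen's inequality, using $\lambda\ge1$, and then bound the maximum by a sum:
$$\mathbf E\,e^{\zeta^2}\le\Big(\mathbf E\,e^{\lambda^2\zeta^2}\Big)^{1/\lambda^2}\le\Big(\sqrt2\,(1+n/\gamma)^{2d}\Big)^{1/\lambda^2}\xrightarrow[\varepsilon\to0]{}e^{2d}.$$
The limit holds because $\ln(1+n/\gamma)\sim\ln\ln(1/\varepsilon)=\lambda^2$. So every moment of $\zeta$ stays bounded as $\varepsilon\to0$.

Finally, (10) states that for every $f\in\Sigma(\gamma)$,
$$\eta^{-1}|f^\gamma_\varepsilon(t)-f(t)|\le C_1+2(2+A)\|K\|\,\zeta .$$
This proves (U.B.). ∎

## 4 Proof of (L.B.)

### 4.1 Method

We place in $\Sigma(\gamma)$ a family of orthogonal functions, all equal to $c\eta$ at $t$, whose number is of order $\ln(1/\varepsilon)$. Under the zero signal their likelihood ratios are independent. The average of these ratios is then close to 1, so no estimator can tell the mixture from the zero signal.

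### 4.2 Notations

Let $\Delta=1/\gamma-1/\bar b>0$ and $N=\lfloor n\Delta\rfloor$. For $j=1,\dots,N$, define $\beta^{(j)}$ by
$$\frac1{\beta^{(j)}_1}=\frac1{b_1}+\frac jn,\qquad\frac1{\beta^{(j)}_2}=\frac1{b_2}+\Delta-\frac jn,\qquad\beta^{(j)}_i=b_i\quad(i\ge3).$$
Since $0\le j/n\le\Delta$, we have $\beta^{(j)}\in\mathcal B(\gamma)$. The bandwidths $h^{(j)}_i=2^{-n/\beta^{(j)}_i}$ satisfy
$$h^{(j)}_1=2^{-j}\,2^{-n/b_1},\qquad\prod_{i=1}^dh^{(j)}_i=2^{-n/\gamma}. \tag{11}$$

Fix $g\in C^\infty(\mathbb R)$, supported in $[-1,1]$, such that
$$g=1\ \text{ on }[-\tfrac12,\tfrac12],\qquad\int g=0 .$$
Such a function is obtained from a smooth cutoff by subtracting a suitable bump supported in $(\frac12,1)$. Put $M=\max_{0\le m\le r}\|g^{(m)}\|_\infty$ and $c=(2M)^{-d}$. Our functions are $f_0=0$ and
$$f_j(x)=c\,\eta\prod_{i=1}^dg\bigg(\frac{x_i-t_i}{h^{(j)}_i}\bigg),\qquad j=1,\dots,N .$$
They are supported in $[0,1]^d$ for small $\varepsilon$, because $h_i^{(j)}\le2^{-n/b_i}$. The following scaling fact is proved in Appendix B.

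**Lemma 2.** *The functions $f_0,\dots,f_N$ belong to $\Sigma(\gamma)$.*

### 4.3 Proof

**a) Orthogonality.** Let $1\le j<j'\le N$. By (11), $h_1^{(j')}\le h_1^{(j)}/2$. So the factor $g((x_1-t_1)/h_1^{(j)})$ equals 1 on the support of $g((x_1-t_1)/h_1^{(j')})$, and the latter has integral zero. Integrating first in $x_1$ gives $\int f_jf_{j'}=0$.

Moreover, by (3), (11) and $\|g\|^2\le2M^2$,
$$\|f_j\|^2=c^2\|g\|^{2d}\,\eta^2\,2^{-n/\gamma}=c^2\|g\|^{2d}\varepsilon^2\lambda^2\le\tfrac12\,\varepsilon^2\lambda^2 .$$

**b) Likelihood ratios.** Write $\mathbf P_j$ for $\mathbf P_{f_j}$. By the Cameron–Martin formula,
$$\Lambda_j=\frac{d\mathbf P_j}{d\mathbf P_0}=\exp\Big(\frac1{\varepsilon^2}\int f_j\,dX_\varepsilon-\frac{\|f_j\|^2}{2\varepsilon^2}\Big).$$
By a), the variables $\Lambda_1,\dots,\Lambda_N$ are independent under $\mathbf P_0$. They have mean 1 and second moment $e^{\|f_j\|^2/\varepsilon^2}\le\sqrt{\ln(1/\varepsilon)}$. Since $N\asymp\ln(1/\varepsilon)$ by (3), their average $Z_\varepsilon$ satisfies
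$$v_\varepsilon:=\mathbf E_0(Z_\varepsilon-1)^2\le\frac{\sqrt{\ln(1/\varepsilon)}}N\xrightarrow[\varepsilon\to0]{}0 .$$

**c) Conclusion.** Given an estimator $\tilde f$, let $D=\{\tilde f(t)<c\eta/2\}$. We have $f_0(t)=0$, and $f_j(t)=c\eta$ for $j\ge1$. The error is therefore at least $c\eta/2$ on $D^c$ when $f=f_0$, and on $D$ when $f=f_j$ with $j\ge1$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$\begin{aligned}
2\sup_{f\in\Sigma(\gamma)}\mathbf E_f\Big[\big(\eta^{-1}|\tilde f(t)-f(t)|\big)^q\Big]
&\ge\Big(\frac c2\Big)^q\Big(\mathbf P_0(D^c)+\frac1N\sum_{j=1}^N\mathbf P_j(D)\Big)\\
&=\Big(\frac c2\Big)^q\Big(1+\mathbf E_0\big[(Z_\varepsilon-1)\mathbf 1_D\big]\Big)\\
&\ge\Big(\frac c2\Big)^q\big(1-\sqrt{v_\varepsilon}\big).
\end{aligned}$$
The last expression does not depend on $\tilde f$ and tends to $(c/2)^q$. This proves (L.B.). ∎

**Remark 4.** The condition $d\ge2$ is used to define $\beta^{(j)}$. It is implicit in [6], and it cannot be dropped. For $d=1$, the set $\Sigma(\gamma)$ is a single Hölder space, whose minimax rate is $\varepsilon^{2\gamma/(2\gamma+1)}$.

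## A Proof of Lemma 1

Fix $x\in\mathbb R^d$. For $u\in[-1,1]^d$, put $x^{(0)}=x$ and $x^{(i)}=x^{(i-1)}-2^{-k_i}u_ie_i$. Since $\int K=1$,
$$K_k*f(x)-f(x)=\sum_{i=1}^d\int K(u)\big[f(x^{(i)})-f(x^{(i-1)})\big]\,du .$$
The point $x^{(i-1)}$ does not depend on $u_i$. By (2), the $i$-th bracket is therefore a polynomial in $u_i$, of degree at most $r$ and vanishing at 0, plus a remainder bounded by $L2^{-k_i\beta_i}$. Integrating first in $u_i$ removes the polynomial, by (4). The $i$-th integral is thus at most $AL2^{-k_i\beta_i}$ in absolute value. ∎

## B Proof of Lemma 2

The claim is clear for $f_0$. Fix $j\ge1$, and write $\beta=\beta^{(j)}$ and $h=h^{(j)}$, so that $\eta=Lh_i^{\beta_i}$ for every $i$. Since $m_i+1\le r$ and $0<\beta_i-m_i\le1$, all real $z$ and $s$ satisfy
$$|g^{(m_i)}(z+s)-g^{(m_i)}(z)|\le M\min(2,|s|)\le2M|s|^{\beta_i-m_i}.$$
Consequently,
$$|\partial_i^{m_i}f_j(x+ye_i)-\partial_i^{m_i}f_j(x)|\le2cM^d\,\eta\,h_i^{-\beta_i}|y|^{\beta_i-m_i}\le L|y|^{\beta_i-m_i},$$
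so $f_j\in H(\beta,L)\subset\Sigma(\gamma)$.

Since $h_i\le1$, we also have $|\partial_i^mf_j|\le cM^dL\,h_i^{\beta_i-m}\le L$ for $0\le m\le m_i$. These are the additional bounds mentioned in Remark 1. ∎
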